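\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{\bf Ultrahigh dimensional variable selection: beyond pervasive factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent High-dimensional predictors are often driven by latent factors, which can hide important variables from independence screening and from its iterated version (ISIS). We study Gaussian predictors with $K$ factors, placing no condition on the loadings or on the sizes of the idiosyncratic variances. The response depends on $s$ of the $p$ predictors and is fitted with a smooth convex loss. We show that conditioning on at most $10K$ anchor variables, found without the responses, removes the collinearity that obstructs screening. A version of ISIS with anchors runs in polynomial time and needs a sample size of order $\{s+K+\min(s,K)^2\}\log p$. Its prediction error is of order $\sigma^2(s\log p+K)/n$, and under a mild condition on the total signal it selects exactly the true model at the optimal signal level $\sigma^2\log p/n$. The best earlier polynomial-time guarantee for these designs concerned least-squares prediction and had $(s^2+K)\log p$ in both the sample size and the error. For $K\le\sqrt s$ our rates match those of exhaustive search. In general, a known low-degree lower bound indicates that the term $\min(s,K)^2$ cannot be avoided.

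\medskip
\noindent{\bf Mathematics Subject Classification:} 62J12, 62H25, 68Q32.

\noindent{\bf Keywords and Phrases:} Factor models, feature screening, generalized linear models, semidefinite programming, variable deletion.
\end{abstract}

\section{Introduction}

Expression arrays, spectra and panels of asset returns record thousands of quantities on a modest number of subjects. Much of the variation in such data is shared, because a few pathways, batches or market forces move many measurements at once.

Suppose that a response $Y$ depends on at most $s$ of the predictors $X=(X_1,\ldots,X_p)^T$, and that $p$ is far larger than the sample size. The usual description of shared variation is the factor model $X=\Lambda f+u$, in which $f$ holds $K$ unobserved factors and the idiosyncratic components $u_j$ are weakly correlated. Exhaustive search predicts well from about $s\log p$ observations whatever the correlations may be, but it cannot be carried out in high dimensions.

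Fan and Lv (2008) proposed ranking the predictors by marginal utility and iterating the ranking on residuals. Fan, Samworth and Wu (2008) extended this iterated sure independence screening (ISIS) to general losses. They ranked variables by their contribution given the current model, added a deletion step, and used sample splitting against false discoveries. Their hardest regression designs are one-factor models in which an important variable is the factor itself. ISIS did very well on these, although, as they pointed out, the available theory excluded such dependence. Subsequent analyses assume a marginal or conditional signal for each important variable (Fan and Song, 2010; Barut, Fan and Verhasselt, 2016), or sparse eigenvalues bounded away from zero and infinity (Wang, 2009; Zhang, Jiang and Lan, 2018).

Another approach estimates the factors by principal components and adjusts for them (Wang, 2012; Fan, Ke and Wang, 2020). It needs pervasive factors, which load on a large share of the predictors. A small example shows what both approaches leave out. With $f,Z_0,\ldots,Z_p$ independent standard normal, let
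\begin{equation}\label{example}
X_1=f+\omega Z_1,\quad X_2=f+\omega Z_2,\quad X_j=Z_j\ (j\ge3),\quad Y=\frac{X_1-X_2}{\omega}+Z_0 .
\end{equation}
The pair $(X_1,X_2)$ explains two thirds of the variance of $Y$. Yet either variable alone explains a fraction less than $\omega^2$, whichever of $X_3,\ldots,X_p$ are in the model, and the factor is far from pervasive. With $K$ factors, a group of $K+1$ variables can hide in the same way.

The strongest result for unrestricted factor designs is due to Kelner, Koehler, Meka and Rohatgi (2024). In the Gaussian linear model with noise level $\sigma$, their rescaled Lasso needs of order $(s^2+K)\log p$ observations and has prediction error of order $\sigma^2(s^2+K)\log p/n$. They observed that the sample size exceeds that of exhaustive search by a factor $s$ even for bounded $K$, and asked whether this gap is inherent. They gave evidence that it is when $K=s$; see also Buhai, Ding and Tiegel (2024). Other results for ill-conditioned designs need a known covariance (Kelner et al., 2023) or a randomly placed support (Chandrasekaran, Meka and Stavropoulos, 2025). How much do latent factors really cost a computationally feasible method of variable selection?

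Our first goal is to show that the obstruction to screening can be confined to a few variables. Given any current model, we compute at most $10K$ \emph{anchors}. Once they are conditioned on, no sparse signal can hide from the utilities of single variables. The construction is described in Section~\ref{sec:method} and justified in Section~\ref{sec:anchors}.

Our second goal, reached in Section~\ref{sec:selection}, is to answer the question above. We combine anchors with conditional ranking, deletion and sample splitting. For losses that include least squares and logistic regression, the resulting polynomial-time procedure has the following properties.
\begin{enumerate}
\item {\bf Sample size}: It needs of order $\{s+K+\min(s,K)^2\}\log p$ observations. The gap to exhaustive search thus disappears for all $K\le\sqrt s$.
\item {\bf Prediction}: Its error is of order $\sigma^2(s\log p+K)/n$. There is no term in $s^2$, whatever the number of factors.
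\item {\bf Selection}: It finds exactly the important variables when each has a squared partial signal of order $\sigma^2\log p/n$ and the total signal is not negligible. The former threshold involves neither $s$ nor $K$, and it is necessary already for independent predictors.
\end{enumerate}
Section~\ref{sec:examples} compares these rates with known lower bounds and gives examples.

\section{Anchored ISIS in a general framework}\label{sec:method}

We observe $2n$ independent copies of $(X,Y)$, where $X$ has mean zero and nonsingular covariance $\Sigma$, and $p\ge3$. The data are divided into two halves. Every empirical quantity refers to one half, written $(x_i,Y_i)_{i=1}^n$.

\subsection{Feature ranking by conditional utilities}

For a linear function $h=h_0+\sum_jh_jX_j$, we call $h_1,\ldots,h_p$ its slopes and put $\|h\|^2=\E h(X)^2$ and $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. Let $H_M$ be the space of those $h$ whose slopes vanish outside $M$. Given a loss $L\ge0$, define
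\[
Q(h)=n^{-1}\sum_{i=1}^nL\bigl(Y_i,h(x_i)\bigr),\qquad F(M)=\inf_{h\in H_M}Q(h),
\]
and let $\hat\eta_M$ be a minimizer. Fan, Samworth and Wu (2008) rank the candidates $j$ by $F(M\cup\{j\})$. The gain from the best candidate is
\[
g(M)=F(M)-\min_jF(M\cup\{j\}).
\]

We write $\rho_j(M)=\min_{h\in H_M}\|X_j-h\|$. The sample covariance given $X_M$ is the matrix $\Gamma^M$, indexed by $M^c$, for which
\[
v^T\Gamma^Mv=\min_{h\in H_M}\|v^TX-h\|_n^2 .
\]
For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute entries. Diagonal matrices are restricted to the relevant indices without comment.

\subsection{Anchor variables}\label{sec:routine}

The following routine takes a model $M$ and returns a set $B(M)\subset M^c$. Its parameters are a bound $K\ge1$ on the number of factors, an integer $m\ge1$, and $\kappa=128\alpha$, where $\alpha$ is the constant in condition (A1) below. We write $W=\diag(w_j)$.

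\begin{description}
\item[Step 1.] Start from $w_j=2\Gamma^M_{jj}$ for $j\notin M$. As long as there are an index $j$ and a vector $v$ with
\begin{equation}\label{step1}
v_j=1,\qquad \|W^{1/2}v\|_1^2\le4Kw_j,\qquad v^T\Gamma^Mv\le w_j/4,
\end{equation}
halve $w_j$. The weights then stay fixed.

\item[Step 2.] Start from $B=\emptyset$. If some $i\in B$ has $\Gamma^{M\cup B\setminus\{i\}}_{ii}\le2\kappa w_i$, remove it. Otherwise, if some $j\notin M\cup B$ has $\Gamma^{M\cup B}_{jj}>4\kappa w_j$, add it. Repeat until neither applies.

\item[Step 3.] Look for a positive semidefinite $V$, indexed by $(M\cup B)^c$, with
\begin{equation}\label{step3}
\tr(WV)=1,\qquad\|W^{1/2}VW^{1/2}\|_1\le m,\qquad\tr(\Gamma^{M\cup B}V)\le\frac1{32\kappa}.
\end{equation}
If there is none, return $B$. Otherwise draw one index $j$ with probability $w_jV_{jj}$, add it to $B$, and repeat. If the number of draws reaches $8K$, discard them all and begin Step 3 again.
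\end{description}

Both (\ref{step1}), for given $j$, and (\ref{step3}) are convex problems. We treat convex problems as solved exactly and measure cost by their number.

Step 1 is adapted from the smart scaling of Kelner et al.\ (2024). Their $L_1$ radius is of order $s$, which is the source of the $s^2$ in their sample size. We use a radius of order $\sqrt K$ and show that this already recovers all but $2K$ of the idiosyncratic variances up to a constant factor. Step 2 is a local search for maximal volume, as in Gu and Eisenstat (1996). Step 3 deals with the exceptional variables, whose identity is unknown. It uses the sparse eigenvalue relaxation of d'Aspremont et al.\ (2007), together with the randomized filtering of robust statistics (Diakonikolas and Kane, 2023), applied here to variables in place of observations.

\subsection{Iterative feature selection}\label{sec:run}

A \emph{run} has a base set $G$ that is never deleted, a length $q\ge1$ and a final penalty $\lambda>0$. It is carried out either with or without anchors. Let $J\ge0$ be the least integer with $2^J\lambda\ge F(G)$. Starting from $M=G$, the run passes through the levels $\tau=2^J\lambda,\ldots,2\lambda,\lambda$. At level $\tau$ it reduces
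\[
\Phi_\tau(M)=F(M)+\tau|M\setminus G|
\]
by two kinds of move.
\begin{description}
\item[Deletion.] If some $j\in M\setminus G$ has $F(M\setminus\{j\})-F(M)\le\tau/2$, delete it.
\item[Recruitment.] Otherwise put $M^0=M\cup B(M)$ in a run with anchors, and $M^0=M$ in a run without. For $0\le t<q$, form $M^{t+1}$ by adding to $M^t$ an index that minimizes $F(M^t\cup\{j\})$. If $\Phi_\tau(M^t)\le\Phi_\tau(M)-\tau/2$ for some $0\le t\le q$, replace $M$ by such an $M^t$.
\end{description}
When neither move succeeds, we call $M$ \emph{$\tau$-stable} and go to the next level. The output is the $\lambda$-stable model. Anchors are recomputed at each recruitment, since conditioning on new variables can create new near-dependencies.

\subsection{Sample splitting}\label{sec:full}

Put $s_0=\min(s,5K)$. The complete procedure has three stages.
\begin{enumerate}
\item On the first half, make a run with anchors, base $\emptyset$ and length $s$. Call its output $M_1$, and put $\widehat G=M_1\cup B(M_1)$.
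\item On the second half, make a run without anchors, with base $\widehat G$ and length $s_0$. Call its output $M_2$.
\item On the second half, select $\widehat\cA=\{j\in M_2:F(M_2\setminus\{j\})-F(M_2)>\lambda\}$.
\end{enumerate}
For prediction we let $\hat\eta$ be the first-half fit $\hat\eta_{M_1}$ if $s>5K$, and the second-half fit $\hat\eta_{M_2}$ otherwise.

In contrast with screening followed by cleaning (Wasserman and Roeder, 2009), the first stage need not find every important variable. It will miss at most $s_0$ of them. That is few enough for Step 3 to certify an eigenvalue bound for the remaining problem.

\section{Reduction of collinearity}\label{sec:anchors}

Our only condition on the predictors is the following.
\begin{description}
\item[(A1)] $X\sim N(0,\Sigma)$ with $\Sigma=\Lambda\Lambda^T+\Psi$, where $\Lambda$ is $p\times K$ and $D\preceq\Psi\preceq\alpha D$ for some $D=\diag(D_1,\ldots,D_p)\succ0$.
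\end{description}
The matrices $\Lambda$ and $D$ are arbitrary and unknown. Exact factor models have $\alpha=1$. The quantity $\ell=\log_2(256\max_j\Sigma_{jj}/D_j)$ will enter the running time but none of the statistical bounds.

Zero idiosyncratic variances are also covered. Suppose that $D$ is singular, and let $\theta_0>0$ be the least eigenvalue of the correlation matrix of $X$. Then $D'=(D+\theta_0\diag\Sigma)/2$ satisfies $D'\preceq\Sigma\preceq2\alpha D'+\Lambda\Lambda^T$. So the eigenvalues of $D'^{-1/2}\Sigma D'^{-1/2}$ are at least $1$, and at most $K$ of them exceed $2\alpha$. Truncating them at $2\alpha$ gives (A1) with $D'$ and $2\alpha$, and with $\ell\le\log_2(512/\theta_0)$.

\begin{lemma}\label{kernel}
Assume (A1). For any set $T$ of $2K$ indices and any positive diagonal $W$, there are $j\in T$ and a vector $v$ supported on $T$ with
\[
v_j=1,\qquad\Lambda^Tv=0,\qquad v^TWv\le2w_j .
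\]
Consequently, in any set $M$ fewer than $2K$ indices have $\rho_j^2(M\setminus\{j\})>2\alpha D_j$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the space of vectors $x$ that are supported on $T$ and satisfy $\Lambda^TW^{-1/2}x=0$. Its rank is at least $K$, so $\Pi_{jj}\ge1/2$ for some $j\in T$. The vector $x=\Pi e_j/\Pi_{jj}$ has $x_j=1$ and $\|x\|_2^2=1/\Pi_{jj}\le2$. Take $v=w_j^{1/2}W^{-1/2}x$.

If $2K$ indices of $M$ violated the second assertion, we could apply the first to them with $W=D$. One of them would then have $\rho_j^2(M\setminus\{j\})\le v^T\Sigma v=v^T\Psi v\le2\alpha D_j$, a contradiction.
\end{proof}

We use Bernstein's inequality, Gaussian concentration and the Vapnik--Chervonenkis inequality in their standard forms (Vershynin, 2018). We also use the standard bound for sample covariance matrices, with a union bound over supports: if $n\ge Cd\log p$, then with probability at least $1-p^{-1}$,
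\begin{equation}\label{iso}
\tfrac12\|h\|^2\le\|h\|_n^2\le2\|h\|^2\quad\text{for all $h$ with at most $d$ nonzero slopes.}
\end{equation}

\begin{lemma}\label{lower}
Assume (A1), let $d\ge10K$, and put $\bar D=D/64$. There is $C=C(\alpha)$ such that, if $n\ge C(d+m^2)\log p$, then with probability $1-O(p^{-1})$ we have (\ref{iso}) and
\begin{align}
v^T\Gamma^Mv&\ge v^T\bar Dv-\frac{\|\bar D^{1/2}v\|_1^2}{16d},\label{vec}\\
\tr(\Gamma^MV)&\ge\tr(\bar DV)-\frac{\|\bar D^{1/2}V\bar D^{1/2}\|_1}{32\kappa m},\label{mat}
\end{align}
for all $|M|\le d$ and all $v$ and $V\succeq0$ indexed by $M^c$.
\end{lemma}

\begin{proof}
The assertions are invariant under rescaling the predictors, so let $D=I$. Write $X=\Lambda f+u$ with $f\sim N(0,I_K)$ and $u\sim N(0,\Psi)$ independent, and fix $M$. Regressing on $(1,f,u_M)$ instead of $(1,X_M)$ can only reduce a residual sum of squares. Hence $n\Gamma^M$ dominates a matrix distributed as $Z^TZ$, where $Z$ has $n'=n-1-K-|M|\ge n/2$ independent $N(0,\Omega)$ rows and $\Omega$ is the covariance of $u_{M^c}$ given $u_M$. By monotonicity of Schur complements, $I\preceq\Omega\preceq\alpha I$.

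Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-c'e^{-cn'}$ for universal $c,c'>0$,
\[
\frac{\|Zv\|_2}{\sqrt{n'}}\ge\frac14\|\Omega^{1/2}v\|_2-9\Bigl(\max_j\Omega_{jj}\,\frac{\log p}{n'}\Bigr)^{1/2}\|v\|_1\quad\text{for all }v.
\]
It follows that $v^T\Gamma^Mv\ge\|v\|_2^2/64-81\alpha n^{-1}\log p\,\|v\|_1^2$, which gives (\ref{vec}).

For (\ref{mat}), let $\phi$ be the infimum of $\|ZV^{1/2}\|_F/\sqrt{n'}$ over all $V\succeq0$ with $\tr V=1$ and $\|V\|_1\le32\kappa m$. By Bernstein's inequality, with probability greater than $1/2$ every entry of $Z^TZ/n'-\Omega$ has modulus at most $C'\alpha(\log p/n')^{1/2}\le1/(64\kappa m)$. On that event $\phi^2\ge1/2$.

Since $\|\Omega^{1/2}V^{1/2}\|_{\rm op}\le\sqrt\alpha$, the variable $\phi$ is a $(\alpha/n')^{1/2}$-Lipschitz function of the standard normal matrix $Z\Omega^{-1/2}$. Concentration about its median gives $P(\phi<1/2)\le e^{-cn/\alpha}$. When $\phi\ge1/2$, we have $\tr(\Gamma^MV)\ge\tr V/8$ for every $V\succeq0$ with $\|V\|_1\le32\kappa m\tr V$. For all other $V\succeq0$ the right side of (\ref{mat}) is negative.

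Both failure probabilities are exponentially small in $n$, so we may sum them over the at most $p^{2d}$ sets $M$.
\end{proof}

\begin{theorem}\label{anchor}
Assume (A1) and put $\gamma=1024\kappa^2$. On the event of Lemma~\ref{lower}, the following holds for every $M$ with $|M|+10K\le d$. The routine of Section~\ref{sec:routine} makes at most $p\ell$ halvings, at most $4K\ell$ changes in Step 2, and an expected $O(K)$ draws. Its output satisfies $|B|\le10K$. Moreover, let $h$ have at most $t$ nonzero slopes outside $M\cup B$, where $|M|+10K+t\le d$. Then
\begin{align}
\sum_{j\notin M\cup B}h_j^2\rho_j^2(M\cup B)&\le\gamma\|h\|^2&&\text{if }t\le m,\label{l2}\\
\Bigl\{\sum_{j\notin M\cup B}|h_j|\rho_j(M\cup B)\Bigr\}^2&\le\gamma t\|h\|^2&&\text{if }t\le m\text{ or }m\ge8K.\label{l1}
\end{align}
\end{theorem}

\begin{proof}
If $v$ has at most $2K$ nonzero entries and $\Lambda^Tv=0$, then (\ref{iso}) gives
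\begin{equation}\label{upper}
v^T\Gamma^Mv\le2v^T\Psi v\le\kappa\,v^T\bar Dv .
\end{equation}

\emph{Step 1.} We claim that $W\succeq\bar D$ throughout. This holds initially, by (\ref{vec}) for coordinate vectors. If it holds when (\ref{step1}) is satisfied, then (\ref{vec}) gives
\[
\bar D_j\le v^T\bar Dv\le\frac{w_j}4+\frac{4Kw_j}{16d}\le\frac{w_j}2,
\]
so it survives the halving. Each weight starts at no more than $4\Sigma_{jj}$ and is therefore halved at most $\ell$ times.

For the final weights, let $\cE=\{j\notin M:w_j\ge8\kappa\bar D_j\}$. If $\cE$ contained $2K$ indices, the vector of Lemma~\ref{kernel} for them would have $\|W^{1/2}v\|_1^2\le2K\,v^TWv\le4Kw_j$. By (\ref{upper}) it would also have $v^T\Gamma^Mv\le v^TWv/8\le w_j/4$, and Step 1 would not have stopped. Hence $|\cE|<2K$.

\emph{Step 2.} If $|B|=2K$, then Lemma~\ref{kernel}, (\ref{upper}) and $\bar D\preceq W$ provide $i\in B$ with
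\[
\Gamma_{ii}^{M\cup B\setminus\{i\}}\le v^T\Gamma^Mv\le2\kappa w_i,
\]
and a removal follows. So $|B|\le2K$ throughout. Consider the ratio $\det(\Gamma^M_{BB})/\prod_{j\in B}(2\kappa w_j)$, which starts at $1$. By the Schur determinant formula, an addition at least doubles it and a removal does not decrease it. By Hadamard's inequality it never exceeds $2^{2K\ell}$. There are thus at most $2K\ell$ additions, and no more removals. At the end,
\begin{equation}\label{diag}
\Gamma^{M\cup B}_{jj}\le4\kappa w_j\quad\text{for all }j\notin M\cup B,
\end{equation}
and this remains true when $B$ grows.

\emph{Step 3.} If $V$ satisfies (\ref{step3}), then (\ref{mat}) for $M\cup B$, together with $\bar D\preceq W$, gives $\tr(\bar DV)\le1/(16\kappa)$. Therefore
\[
\sum_{j\notin\cE}w_jV_{jj}\le8\kappa\tr(\bar DV)\le\frac12 .
\]
Each draw thus falls in $\cE$ with conditional probability at least $1/2$. The indices drawn in one attempt are distinct, so their expected number is at most $2|\cE|\le4K$. By Markov's inequality, an attempt is discarded with probability at most $1/2$. This proves the bounds on the cost and on $|B|$.

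\emph{The inequalities.} Let $\Gamma=\Gamma^{M\cup B}$ for the final $B$. Let $v$ be the vector of slopes of $h$ outside $M\cup B$, which we may assume nonzero, and put $x=W^{1/2}v$. By (\ref{iso}) and (\ref{diag}),
\begin{equation}\label{transfer}
v^T\Gamma v\le2\|h\|^2,\qquad\rho_j^2(M\cup B)\le2\Gamma_{jj}\le8\kappa w_j .
\end{equation}
The matrix $vv^T/\|x\|_2^2$ does not satisfy (\ref{step3}), so
\begin{equation}\label{cert}
\|x\|_1^2\le m\|x\|_2^2\quad\Longrightarrow\quad\|x\|_2^2\le32\kappa\,v^T\Gamma v .
\end{equation}
If $t\le m$, the premise holds. Then (\ref{transfer}) gives (\ref{l2}), and the Cauchy--Schwarz inequality gives (\ref{l1}).

Now let $m\ge8K$, and split $x$ into its parts $x'$ on $\cE$ and $x''$ off $\cE$. If $\|x'\|_1\ge\|x''\|_1$, then $\|x\|_1^2\le4\|x'\|_1^2\le8K\|x\|_2^2$. So (\ref{cert}) applies, and $\|x\|_1^2\le t\|x\|_2^2\le32\kappa t\,v^T\Gamma v$. In the opposite case, note that (\ref{vec}) and $t\le d$ give $v^T\bar Dv\le2v^T\Gamma v$. Hence
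\[
\|x\|_1^2\le4t\|x''\|_2^2\le32\kappa t\,v^T\bar Dv\le64\kappa t\,v^T\Gamma v .
\]
In both cases (\ref{l1}) follows from (\ref{transfer}).
\end{proof}

Inequality (\ref{l2}) says that, given $M$ and the anchors, any $m$ predictors have a correlation matrix with least eigenvalue at least $1/\gamma$. It costs $m^2\log p$ observations. Inequality (\ref{l1}) is weaker, but it is all that recruitment needs. It extends to sparsities far above $m$ as soon as $m\ge8K$, and this is why $s^2$ can be replaced by $\min(s,K)^2$.

\section{Sure screening and removal of false discoveries}\label{sec:selection}

Let $\eta^*=\beta_0+\beta^TX$ and $\cA=\{j\ge1:\beta_j\ne0\}$, with $1\le|\cA|\le s$. We impose two conditions on the response and the loss.
\begin{description}
\item[(A2)] $Y$ depends on $X$ only through $\beta^TX$. The loss $L(y,\cdot)$ is nonnegative and convex, with a $1$-Lipschitz derivative $\psi(y,\cdot)$. The score $\xi=\psi(Y,\eta^*)$ satisfies $\E\xi=0$, $\E(\xi X)=0$ and $\E\exp(\xi^2/\sigma^2)\le2$.
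\item[(A3)] There are $\mu\in(0,1]$ and $r>0$, with $r^2\ge\mu\{\sigma^2+\var(\beta^TX)\}$, such that with probability at least $\mu$ the function $L(Y,\cdot)$ is $\mu$-strongly convex on $[\eta^*-r,\eta^*+r]$.
\end{description}
The two moment equations say that $\eta^*$ minimizes the population risk. The loss need not be the true negative log-likelihood. From now on, constants depend only on $\alpha$ and $\mu$.

\subsection{Comparison with the oracle fit}

For a set $O\supset\cA$, let $\eta^\circ$ be the minimizer of $Q$ over $H_O$ with the least norm $\|\cdot\|$, or zero if there is no minimizer. Denote its slopes by $\beta^\circ_j$, and put
\[
e(M)=F(M)-F(O),\qquad\delta_M=\hat\eta_M-\eta^\circ,\qquad b(M)=|M\setminus O| .
\]

\begin{lemma}\label{oracle}
Assume (A1)--(A3), and let $O\supset\cA$ be nonrandom with $|O|\le d$. There are $\nu\in(0,1]$ and $C_0$, depending only on $\mu$, with the following property. If $n\ge C_0d\log p$ and $\varepsilon^2=C_0\sigma^2\log p/n$, then with probability $1-O(p^{-1})$, for all $M$ with $|M\cup O|\le d$ the fit $\hat\eta_M$ exists and
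\begin{enumerate}
\item[(a)] $\nu\|\delta_M\|^2\le e(M)+\varepsilon^2b(M)$;
\item[(b)] $F(M\setminus\{j\})-F(M)\le(\hat\eta_M)_j^2\,\rho_j^2(M\setminus\{j\})$ for $j\in M$;
\item[(c)] $e(M)\le2g(M)^{1/2}\sum_{j\in O\setminus M}|\beta_j^\circ|\rho_j(M)$.
\end{enumerate}
On the same event,
\begin{enumerate}
\item[(d)] $\|\eta^\circ-\eta^*\|^2\le C_0\sigma^2(|O|+\log p)/n$;
\item[(e)] there is a number $\hat c$ with $|\hat c-1|\,\|\beta^TX\|\le\|\eta^\circ-\eta^*\|$ and $|\beta^\circ_j-\hat c\beta_j|\,\rho_j(O\setminus\{j\})\le\varepsilon$ for all $j\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ range over the sets containing $\cA$ with $|T|\le d$, and let $\eta,\eta',h\in H_T$. Write
\[
Q'(\eta)h=n^{-1}\sum_i\psi(Y_i,\eta(x_i))h(x_i),\qquad R(\eta,\eta')=Q(\eta)-Q(\eta')-Q'(\eta')(\eta-\eta').
\]
We work on the event (\ref{iso}), where $0\le R(\eta,\eta')\le\|\eta-\eta'\|^2$.

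\emph{Noise.} If $\|h\|=1$, then $\xi h(X)$ is centered and sub-exponential with norm $O(\sigma)$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere of $H_T$. For $|T|+t\le n$, with probability at least $1-2e^{-t}$,
\[
|Q'(\eta^*)h|\le C\sigma\{(|T|+t)/n\}^{1/2}\|h\|\quad\text{for all }h\in H_T .
\]
With $t=3d\log p$ we obtain a coefficient $\zeta=C'\sigma(d\log p/n)^{1/2}$ that serves all $T$ at once. With $t=\log p$ we obtain a coefficient $\zeta_O\le\zeta$ for $T=O$. By Markov's inequality we may also assume $n^{-1}\sum_i\xi_i^2\le2\sigma^2$.

\emph{Curvature.} With high probability, at least $\mu n/2$ observations have the property in (A3). A normal variable with second moment $1$ has density at most $1$ on $[-1/4,1/4]$, so $P(|h(X)|<\mu\|h\|/32)\le\mu/16$. For each $T$ these events are slabs, and they form a class of Vapnik--Chervonenkis dimension $O(d)$. After a union bound over $T$, at most $\mu n/8$ observations fall in any one of them, with probability $1-O(p^{-1})$.

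Put $r_0=r\sqrt\mu/8$. If $\|\eta-\eta^*\|\le r_0$, then by (\ref{iso}) at most $\mu n/32$ observations have $|\eta(x_i)-\eta^*(x_i)|>r$. So when $\eta$ and $\eta'$ are both within $r_0$ of $\eta^*$, at least $\mu n/4$ observations each contribute at least $(\mu/2)(\mu/32)^2\|\eta-\eta'\|^2$ to $nR(\eta,\eta')$. The other contributions are nonnegative. Since $R(\cdot,\eta')$ is convex and vanishes at $\eta'$, there is $\nu_0=\nu_0(\mu)>0$ such that, for all $\eta\in H_T$,
\begin{equation}\label{curv}
R(\eta,\eta')\ge\nu_0\|\eta-\eta'\|\min(\|\eta-\eta'\|,r_0/2)\quad\text{if }\|\eta'-\eta^*\|\le r_0/2 .
\end{equation}

By (A3), both $\sigma$ and $\|\beta^TX\|$ are at most $8r_0/\mu$. For large $C_0$ we thus have $\zeta\le\nu_0\min(r_0/4,\sigma)$, and
\[
Q(\eta^*+h)-Q(\eta^*)\ge\|h\|\{\nu_0\min(\|h\|,r_0/2)-\zeta\}.
\]
Hence $Q$ is coercive on each $H_T$, and the fits exist. The same inequality with $\zeta_O$, and $Q(\eta^\circ)\le Q(\eta^*)$, give $\|\eta^\circ-\eta^*\|\le\zeta_O/\nu_0$. This proves (d).

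Next,
\[
Q(\hat\eta_M)\le Q(\beta_0)\le Q(\eta^*)+\zeta\|\beta^TX\|+\|\beta^TX\|^2\le Q(\eta^*)+Cr_0^2,
\]
so $\|\hat\eta_M-\eta^*\|$ and $\|\delta_M\|$ are $O(r_0)$. Thus (\ref{curv}) yields $R(\hat\eta_M,\eta^\circ)\ge2\nu\|\delta_M\|^2$ for some $\nu=\nu(\mu)\in(0,1]$.

\emph{Part (a).} The scores $\psi(Y_i,\eta^\circ(x_i))$ depend only on the observations of $(X_O,Y)$. Their mean square is $O(\sigma^2)$, and $Q'(\eta^\circ)$ vanishes on $H_O$. For a set $U$ of $b\ge1$ indices outside $O$, the orthogonal complement of $H_O$ in $H_{O\cup U}$ is spanned by $b$ independent standard normal variables that are independent of $(X_O,Y)$. Conditionally, the squared norm of the functional $Q'(\eta^\circ)$ on $H_{O\cup U}$ is therefore $\chi^2_b/n$ times the mean squared score.

Since $P(\chi_b^2>Cb\log p)\le p^{-3b}$, a union bound over $U$ gives
\[
|Q'(\eta^\circ)\delta_M|\le C\sigma\{b(M)\log p/n\}^{1/2}\|\delta_M\|\le\nu\|\delta_M\|^2+\varepsilon^2b(M).
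\]
Now (a) follows from $e(M)=R(\hat\eta_M,\eta^\circ)+Q'(\eta^\circ)\delta_M$.

\emph{Parts (b) and (c).} Let $\tilde X_j$ be the population residual of $X_j$ on $H_{M\setminus\{j\}}$. For $j\in M$, the function $\hat\eta_M-(\hat\eta_M)_j\tilde X_j$ lies in $H_{M\setminus\{j\}}$, and $Q'(\hat\eta_M)\tilde X_j=0$. The upper bound on $R$ gives (b).

For $j\in O\setminus M$, put $z_j=Q'(\hat\eta_M)X_j=Q'(\hat\eta_M)\tilde X_j$. Moving along $\tilde X_j$ and using the same upper bound shows that $g(M)\ge z_j^2/\{4\rho_j^2(M)\}$. By convexity, $e(M)\le Q'(\hat\eta_M)\delta_M=-\sum_{j\in O\setminus M}\beta_j^\circ z_j$, and (c) follows.

\emph{Part (e).} We use rotational invariance, as El Karoui et al.\ (2013) and Zhao, Sur and Cand\`es (2022) do. Complete $1$ and $\beta^TX/\|\beta^TX\|$ to an orthonormal basis of $H_O$ by a standard normal vector $Z$ of dimension $l=|O|-1$. This vector is independent of $(\beta^TX,Y)$. Write $\eta^\circ=\hat c_0+\hat c\,\beta^TX+\theta^TZ$, so that
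\[
(\hat c-1)^2\|\beta^TX\|^2+\|\theta\|_2^2\le\|\eta^\circ-\eta^*\|^2 .
\]
We may assume $l\ge1$. Applying one orthogonal map to all observations of $Z$ preserves the law of the data and applies the same map to $\theta$. Hence $\theta$ is spherically symmetric.

The slope of $X_j$ in $\theta^TZ$ is $\beta_j^\circ-\hat c\beta_j$. Taking the inner product with the normalized residual of $X_j$ on $H_{O\setminus\{j\}}$ gives
\[
(\beta_j^\circ-\hat c\beta_j)\rho_j(O\setminus\{j\})=\theta^Tv^{(j)},
\]
where $v^{(j)}$ is nonrandom and $\|v^{(j)}\|_2\le1$. By concentration on the sphere, $(\theta^Tv^{(j)})^2\le\|\theta\|_2^2\min(1,6\log p/l)$ with probability at least $1-2p^{-3}$. Since $\|\theta\|_2\le\zeta_O/\nu_0$, this is $O(\sigma^2\log p/n)$. A union bound over $j$ completes the proof.
\end{proof}

\subsection{Stable models}

The next lemma is deterministic. Its argument is of the forward--backward type used by Zhang (2011) and Jalali, Johnson and Ravikumar (2011). Here the eigenvalue conditions are replaced by weaker ones that allow $O(k)$ exceptional variables.

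Consider a run with base $G$ and length $q\ge|\cA\setminus G|$, and take $O=G\cup\cA$. Put $k=K$ in a run with anchors and $k=0$ in a run without. Call a model $M\supset G$ \emph{regular} if the following hold.
\begin{description}
\item[(R1)] Every possible $M^0$ has $|M^0\setminus M|\le10k$. If $h$ has at most $t\le2q$ nonzero slopes outside $M^0$, then $\{\sum_{j\notin M^0}|h_j|\rho_j(M^0)\}^2\le\gamma t\|h\|^2$.
\item[(R2)] There is a set $\cE_M$ of at most $2k$ indices such that, for all $h\in H_{M\cup O}$,
\[
\sum_{j\in M\setminus(G\cup\cE_M)}h_j^2\rho_j^2(M\setminus\{j\})\le\gamma\|h\|^2 .
\]
\end{description}

\begin{lemma}\label{stable}
There is $C_*=C_*(\gamma,\nu)\ge1$ with the following property. Suppose that Lemma~\ref{oracle}(a)--(c) hold, that $\lambda\ge8\gamma\varepsilon^2/\nu$, that $|O|+(C_*+10)(q+k)\le d$, and that every $M\supset G$ with $|M\setminus G|\le C_*(q+k)$ is regular. Then the run visits only such models and makes at most $C_*(q+k)$ moves per level. Its output $M$ satisfies
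\[
\|\delta_M\|^2\le C_*\lambda(a+k),\qquad b(M)\le C_*(a+k),\qquad\text{where }a=|\cA\setminus M| .
\]
\end{lemma}

\begin{proof}
Let $M$ be a $\tau$-stable model within the stated size, and write $b=b(M)$ and $z=\tau(a+k)$. We first show that
\begin{equation}\label{excess}
e(M)\le100\gamma z/\nu+\varepsilon^2b .
\end{equation}
If $a=0$, then $M\supset O$ and $e(M)\le0$. Otherwise $1\le a\le q$. Since recruitment failed,
\[
F(M)-F(M^a)\le\tau(10k+a+1/2)\le10z .
\]
Hence some $N=M^t$ with $t<a$ has $g(N)\le10z/a$.

The function $\delta_N$ has at most $2a$ nonzero slopes outside $M^0$, and its slope at $j\in O\setminus N$ is $-\beta_j^\circ$. Also $\rho_j(N)\le\rho_j(M^0)$. Using Lemma~\ref{oracle}(c), then (R1), and then Lemma~\ref{oracle}(a), we get
\[
e(N)\le(80\gamma z)^{1/2}\|\delta_N\|\le\frac{40\gamma z}\nu+\frac\nu2\|\delta_N\|^2\le\frac{40\gamma z}\nu+\frac{e(N)+\varepsilon^2b(N)}2 .
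\]
Thus $e(N)\le80\gamma z/\nu+\varepsilon^2b(N)$. Since $e(M)\le e(N)+10z$, $b(N)\le b+10(a+k)$ and $\varepsilon^2\le\tau$, inequality (\ref{excess}) follows.

Deletion also failed. For $j\in M\setminus O$ the slopes of $\hat\eta_M$ and $\delta_M$ agree, so Lemma~\ref{oracle}(b) gives $(\delta_M)_j^2\rho_j^2(M\setminus\{j\})>\tau/2$. Summing over these $j$ and using (R2), Lemma~\ref{oracle}(a) and (\ref{excess}),
\[
\frac{(b-2k)\tau}2\le\gamma\|\delta_M\|^2\le\frac{100\gamma^2z}{\nu^2}+\frac{2\gamma\varepsilon^2b}\nu\le\frac{100\gamma^2z}{\nu^2}+\frac{\tau b}4 .
\]
Therefore $b\le404(\gamma/\nu)^2(a+k)$. Substituting back and using $|M\setminus G|\le q+b$, we find $C'=C'(\gamma,\nu)\ge1$ such that
\begin{equation}\label{stablebound}
b\le C'(a+k),\quad\|\delta_M\|^2\le C'\tau(a+k),\quad e(M)+\tau|M\setminus G|\le C'\tau(q+k).
\end{equation}

Put $C_*=4C'$. We show by induction along the run that the current model satisfies
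\begin{equation}\label{invariant}
\tfrac12\tau|M\setminus G|\le e(M)+\tau|M\setminus G|\le2C'\tau(q+k),
\end{equation}
and hence $|M\setminus G|\le C_*(q+k)$. A move adds at most $10k+q$ variables, so Lemma~\ref{oracle}(a) applies to each new model and gives the left inequality. The right inequality holds at the start, because $e(G)\le F(G)\le\tau$. Every move lowers the middle expression by at least $\tau/2$. When $\tau$ is halved, the right inequality follows from (\ref{stablebound}).

This proves (\ref{invariant}), which also bounds the number of moves per level by $4C'(q+k)$. The remaining assertions are (\ref{stablebound}) at $\tau=\lambda$.
\end{proof}

\subsection{Prediction and exact selection}

We measure the weakest partial signal by
\[
\Delta=\min_{j\in\cA}\ \min_{|T|\le d,\ j\notin T}\ \beta_j^2\var(X_j\mid X_T).
\]
This is always at least $\min_{j\in\cA}\beta_j^2D_j$. It can be much larger, for example when an important variable is itself a factor.

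\begin{theorem}\label{main}
Assume (A1)--(A3). There are constants $C_1,\ldots,C_4$, depending only on $\alpha$ and $\mu$, with the following property. Put $m=C_1\min(s,5K)$ and $d=2C_1(s+K)$, and suppose that
\begin{equation}\label{size}
n\ge C_2\{s+K+\min(s,K)^2\}\log p,\qquad\lambda\ge C_2\,\frac{\sigma^2\log p}n .
\end{equation}
Then, with probability $1-O(p^{-1})$, the procedure of Section~\ref{sec:full} satisfies the following.
\begin{enumerate}
\item[(i)] With no condition on the signal, $\|\hat\eta-\eta^*\|^2\le C_3(s\lambda+\sigma^2K/n)$.
\item[(ii)] If $\Delta\ge C_4\lambda$ and $\var(\beta^TX)\ge C_4\sigma^2(s+K)/n$, then $\cA\subset M_2$, $|M_2|\le d$ and $\widehat\cA=\cA$.
\end{enumerate}
Each run needed for (i) or (ii) makes $O\{(s+K)(J+1)\}$ moves. The expected number of convex problems that it solves is polynomial in $n$, $p$, $\ell$ and $J$.
\end{theorem}

\begin{proof}
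The constants $\gamma$, $\nu$ and $C_*$ do not depend on $d$ or $m$. Take $C_1=\lceil C_*\rceil+10$. Then choose $C_2\ge1$ so large that Lemmas~\ref{lower} and \ref{oracle} apply and $\lambda\ge8\gamma\varepsilon^2/\nu$.

\emph{First run.} Work on the events of Lemma~\ref{lower} and of Lemma~\ref{oracle} with $O=\cA$, both for the first half. Either $m\ge2s$ or $m\ge8K$, so (\ref{l1}) gives (R1). Property (R2) follows from Lemma~\ref{kernel} and $\sum_jD_jh_j^2\le\|h\|^2$. With $a_1=|\cA\setminus M_1|$, Lemma~\ref{stable} yields
\begin{equation}\label{first}
|M_1|\le C_*(s+K),\qquad\|\delta_{M_1}\|^2\le C_*\lambda(a_1+K).
\end{equation}
Together with Lemma~\ref{oracle}(d), this proves (i) when $s>5K$. Moreover $|\widehat G\cup\cA|\le C_1(s+K)$, and by (\ref{l2}),
\begin{equation}\label{conditioned}
\sum_{j\notin\widehat G}h_j^2\rho_j^2(\widehat G)\le\gamma\|h\|^2
\end{equation}
for every $h$ with at most $m$ nonzero slopes outside $\widehat G$.

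\emph{Second run.} Condition on the first half and on the random draws. The set $O=\widehat G\cup\cA$ is then fixed, and we work on the event of Lemma~\ref{oracle} for the second half. Suppose that
\begin{equation}\label{few}
|\cA\setminus\widehat G|\le s_0 .
\end{equation}
Since $\rho_j(\cdot)$ decreases as its argument grows and $(C_*+2)s_0\le m$, inequality (\ref{conditioned}) gives (R2) with $k=0$. It also gives (R1), by the Cauchy--Schwarz inequality. With $a_2=|\cA\setminus M_2|$, Lemma~\ref{stable} yields
\begin{equation}\label{second}
\|\delta_{M_2}\|^2\le C_*\lambda a_2,\qquad|M_2\setminus O|\le C_*a_2 .
\end{equation}
When $s\le5K$, condition (\ref{few}) is automatic, and (\ref{second}) and Lemma~\ref{oracle}(d) prove (i).

\emph{Selection.} Assume the hypotheses of (ii) with $C_4$ large. Since $\var(\beta^TX)\ge\Delta$, they imply $4C_0\sigma^2(d+\log p)/n\le\var(\beta^TX)$. So $\hat c\ge1/2$ in Lemma~\ref{oracle}(e). On either half, with the corresponding $O$, it follows that
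\begin{equation}\label{coef}
(\beta_j^\circ)^2\rho_j^2(O\setminus\{j\})\ \begin{cases}\ge\Delta/16,&j\in\cA,\\ \le\varepsilon^2,&j\in O\setminus\cA.\end{cases}
\end{equation}

On the first half, Lemma~\ref{kernel} applied to $\cA$ and (\ref{coef}) give
\[
\|\delta_{M_1}\|^2\ge\sum_{j\in\cA\setminus M_1}(\beta_j^\circ)^2D_j\ge\frac{(a_1-2K)\Delta}{32\alpha}.
\]
If $C_4\ge64\alpha C_*$, comparison with (\ref{first}) shows that $2(a_1-2K)\le a_1+K$. Hence $a_1\le5K$, and (\ref{few}) holds.

On the second half, (\ref{conditioned}) and (\ref{coef}) give $\gamma\|\delta_{M_2}\|^2\ge a_2\Delta/16$. If $C_4>16\gamma C_*$, this is compatible with (\ref{second}) only when $a_2=0$. Then (\ref{second}) shows that $M_2=O$.

Finally, for $j\in O\setminus\cA$, Lemma~\ref{oracle}(b) and (\ref{coef}) give $F(O\setminus\{j\})-F(O)\le\varepsilon^2\le\lambda$. For $j\in\cA$, Lemma~\ref{oracle}(a) gives
\[
F(O\setminus\{j\})-F(O)\ge\nu\|\delta_{O\setminus\{j\}}\|^2\ge\nu(\beta_j^\circ)^2\rho_j^2(O\setminus\{j\})\ge\nu\Delta/16>\lambda .
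\]
Thus $\widehat\cA=\cA$.

Lemma~\ref{stable} bounds the number of moves. Each attempted move uses $O(ps)$ fits and at most one call of the anchor routine, whose cost is bounded in Theorem~\ref{anchor}.
\end{proof}

With $\lambda$ of order $\sigma^2\log p/n$, Theorem~\ref{main} gives the three properties listed in the introduction. The second condition in (ii) is mild: by (\ref{size}), it holds once $\var(\beta^TX)/\sigma^2$ exceeds a constant multiple of $1/\log p$.

The quadratic term in (\ref{size}) is used only in Lemma~\ref{lower}, which does not involve the responses. If the anchors are computed from a separate unlabeled sample of that size, the same proof needs only of order $(s+K)\log p$ labeled observations.

\section{Optimality and examples}\label{sec:examples}

\subsection{Comparison with lower bounds}

Consider the Gaussian linear model with noise variance $\sigma_0^2$, for which $\sigma$ may be taken to be a constant multiple of $\sigma_0$, and let $s\le\sqrt p$. Already for $\Sigma=I$, every estimator has worst-case prediction error at least of order $\sigma_0^2s\log p/n$ (Verzelen, 2012). So Theorem~\ref{main}(i) has the minimax rate whenever $K=O(s\log p)$, and the term $s\log p$ in (\ref{size}) is needed to reach an error of $\sigma_0^2/10$.

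For $\Sigma=I$ we also have $\Delta=\min_{j\in\cA}\beta_j^2$, and exact selection requires this to be at least of order $\sigma_0^2\log p/n$ (Wainwright, 2009). The threshold for $\Delta$ therefore cannot be lowered. These statements need no computational hypothesis. For $K\le\sqrt s$ they show that the sample size, the error and the threshold are all of optimal order.

For the quadratic term we rely on Kelner et al.\ (2024). Assume their low-degree conjecture for sparse principal components with a negative spike. They prove that, for any $c\in(0,2]$ and $C>0$, no polynomial-time method attains error $\sigma_0^2/10$ with probability $1-o(1)$ from $Ck^{2-c}\log p$ observations, uniformly over $k$, over $k$-sparse $\beta$, and over all $\Sigma$ with $D\preceq\Sigma\preceq D+A$, where $D\succ0$ is diagonal and $A\succeq0$ has rank at most $k$.

These designs satisfy (A1) with $\alpha=1$ and $k$ factors, so our class contains them for $k=\min(s,K)$. Under the conjecture, the exponent $2$ in (\ref{size}) thus cannot be reduced. The remaining term $K$ is dominated by the other two when $K\le s^2$. We do not know whether it is needed for larger $K$.

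\subsection{Loss functions}

For least squares, $L(y,t)=(y-t)^2/2$, condition (A3) holds with $\mu=1$ and any large $r$, so the signal-to-noise ratio is unrestricted. For logistic regression, (A2) holds with $\sigma=2$, and (A3) holds with $\mu$ depending only on a bound for $\|\eta^*\|$. Huber's loss with cutoff $c$ is covered when $\var(\beta^TX)=O(c^2)$ and the errors are symmetric, independent of $X$, and in $[-c/2,c/2]$ with probability bounded below.

If $Y$ follows any single-index model and a convex risk has a unique minimizer, then the slopes of that minimizer are proportional to the true index (Li and Duan, 1989). Provided the constant of proportionality is nonzero, any loss satisfying (A2) and (A3) therefore targets the same set $\cA$.

The hinge, absolute deviation and Poisson losses do not have Lipschitz derivatives and are not themselves covered. The proofs also rely on Gaussian predictors, and the tuning uses known bounds for $s$, $K$, $\alpha$, $\sigma$ and $\mu$. We have not tried to make the constants small enough for practical use.

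\subsection{One-factor designs}

Case 2 of Fan, Samworth and Wu (2008) can be written as $X_4=f$ and $X_j=(f+Z_j)/\sqrt2$ for $j\ne4$. Their Case 3 differs in having $X_5=Z_5$. In both, the extreme eigenvalues of $\Sigma$ are of orders $p$ and $1/p$. By the remark after (A1), we may take $K=1$, $\alpha=2$ and $\ell=O(\log p)$.

Here $\var(X_4\mid X_T)\ge1/(|T|+1)$, and every other predictor has conditional variance at least $1/2$. For their logistic and linear models, $\Delta$ is thus bounded below uniformly in $p$. Anchored ISIS selects the true model from $O(\log p)$ observations, including the variable $X_4$ that is independent of the response.

As a second example, let $X_j=\Lambda_jf+\omega_jZ_j$ with arbitrary $\Lambda_j$ and $\omega_j>0$, a family that contains (\ref{example}). In a linear model with unit Gaussian noise and $|\beta_j|\omega_j\ge s^{-1/2}$ on a set $\cA$ of size $s$, Theorem~\ref{main} gives exact selection from $O(s\log p)$ observations. This is the order needed for independent predictors, and it holds however small the $\omega_j$ are.

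\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.} 111.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{Conference on Learning Theory}.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.

Diakonikolas, I. and Kane, D. M. (2023). \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.

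Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics} 216.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. Roy. Statist. Soc. B} 70.

Fan, J., Samworth, R. and Wu, Y. (2008). Ultrahigh dimensional variable selection: beyond the linear model. arXiv:0812.3201.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. \emph{Ann. Statist.} 38.

Gu, M. and Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17.

Jalali, A., Johnson, C. and Ravikumar, P. (2011). On learning discrete graphical models using greedy methods. \emph{Advances in Neural Information Processing Systems} 24.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

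Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104.

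Wang, H. (2012). Factor profiled sure independence screening. \emph{Biometrika} 99.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.} 37.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57.

Zhao, Q., Sur, P. and Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28.

}
\end{document}
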